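# A Basic Procedure of Chubanov type with O(n log n) iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic Basic Procedure for the system $Ax=0$, $x>0$ in $n$ variables that stops after $O(n\log n)$ iterations. An iteration uses one column of a fixed projection matrix and $O(n)$ operations in exact arithmetic. The stopping criterion is new, and one call need not yield Chubanov's cut $x_k\le\frac12$. However, $O(\log n)$ calls separated by rescalings yield this cut or a solution, and $O(L)$ calls decide the system if $A$ is an integer matrix of binary size $L$. With only one rescaling, a solution or a cut is found in $O(n^{3/2}\log n)$ iterations.

**Keywords:** homogeneous feasibility problem, projection and rescaling, iteration bound

**Contents**

1. Introduction
2. Preliminaries
3. More on stopping criteria
4. The Basic Procedure
5. Exploiting the gain
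6. Comparison of bounds
7. Concluding remarks

## 1 Introduction

The projection algorithm of Chubanov [3] is a polynomial-time method for the feasibility problem

$$Ax=0,\quad x>0. \tag{1}$$

Throughout, $A$ has size $m\times n$ and rank $m$, with $1\le m<n$. If $A$ is integer, $L$ denotes its binary size. Time is measured in exact arithmetic operations and comparisons.

Let $P_A$ be the orthogonal projection onto the null space of $A$. A vector $y$ with $P_Ay>0$ provides a solution of (1), and a nonzero $y\ge0$ with $P_Ay=0$ proves infeasibility. Chubanov's Basic Procedure (BP) looks for either kind of vector, using one column of $P_A$ and $O(n)$ time per iteration. Within $4n^3$ iterations it succeeds or finds a *cut*: an index $k$ such that $x_k\le\frac12$ for all solutions in the unit cube. His Main Algorithm (MA) then rescales $A$ and calls the BP again, $O(nL)$ times in all.

Roos introduced a sharper cut and stated that with this cut the BP needs at most $(n-1)(4n-3)$ iterations [10, Theorem 4.4]. The lemma behind that bound is incorrect, as we show in Section 3, and the later paper [11] claims only a factor 5 over Chubanov's bound. The smooth perceptron scheme of Peña and Soheili [9] needs $O(n^{3/2})$ iterations, but each uses all $n$ columns of $P_A$; see also [13]. Other rescaling schemes appear in [4, 5].

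This paper makes two contributions.

- We introduce a stopping criterion with a parameter $\tau\ge1$, called the *gain*. We give a deterministic BP that meets it within $22\tau n\lceil\log_2(4\tau n)\rceil+1$ iterations. The matrix $P_A$ stays fixed, and an iteration uses one of its columns and $O(n)$ time.
- We show that, under a suitable rescaling, the gains of successive calls multiply. So $\tau=4$ suffices for an MA. Each call then takes $O(n\log n)$ iterations and $O(n^2\log n)$ time in the worst case, and $O(L)$ calls decide (1) for integer $A$.

One call with $\tau=4$ need not produce a cut. If the same output as in [10] is required, then $q$ projection matrices and $O(q\,n^{1+1/q}\log n)$ iterations suffice, for any $q\ge1$. For $q=1$ this exceeds the bound stated in [10] by a logarithmic factor. For $q=2$ it is $O(n^{3/2}\log n)$, and for $q$ of order $\log n$ it is $O(n\log^2n)$.

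The closest earlier work is the long-step interior-point method of Jiang, Kyng and Zöcklein [7], which also uses one projection matrix for each constant factor of progress. Its inner problem is solved to high accuracy by about $n^2$ randomized coordinate steps, up to logarithmic factors. With sketching data structures this takes expected time $O(n^2\log^4n)$ [7, Theorem 2.2]. We take three ideas from that paper: keeping pairs of variables near a hyperbola, using orthogonality to bound their sum, and visiting large coordinates more often.

Our procedure visits a coordinate in proportion to its size, where [7] uses the square of the size. It also replaces random sampling by an accumulation of residuals. These changes remove a factor of about $n$ from the number of steps, together with the randomness and the data structures. The price is low accuracy, which is enough for our MA.

Exponential updates and averaging come from mirror descent, see for example [8]. Related randomized coordinate methods for matrix games are given in [2]. The energy balance in Lemma 4.3 was suggested by passivity arguments for digital filters [6].

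The paper is organized as follows. Section 2 defines the gain and relates it to cuts. Section 3 explains why we abandon the usual measure of progress. Section 4 presents the BP and the main result, Theorem 4.4. Section 5 contains the MA, Section 6 compares the bounds with earlier ones, and Section 7 lists some open questions.

## 2 Preliminaries

We write $\mathcal N_A$ and $\mathcal R_A$ for the null space and the row space of $A$. The all-one vector is $e$, the $k$-th unit vector is $e_k$, and $p^k=P_Ae_k$. For $y\in\mathbf R^n$ we put

$$z=P_Ay\in\mathcal N_A,\qquad v=y-z\in\mathcal R_A,$$

and call $z$ and $v$ the components of $y$. They satisfy $z^Tv=0$. Cuts refer to the polytope

$$F=\{x:\ Ax=0,\ 0\le x\le e\}.$$

By [10, Lemma 2.1], if $v_k\ne0$ then every $x\in F$ satisfies

$$x_k\le\sum_{i=1}^n\left[\frac{-v_i}{v_k}\right]^+, \tag{2}$$

where $[\xi]^+=\max(\xi,0)$. The BP in [10] ends with a nonzero $y\ge0$ in one of three cases:

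I. $z>0$;

II. $z=0$;

III. the right-hand side of (2) is at most $\frac12$ for some $k$.

Our criterion imposes a condition on every index and treats $z$ and $v$ alike.

**Definition 2.1** *Let $\gamma\ge1$. A vector $y$ has gain $\gamma$ for $A$ if*

$$1+z_i>0,\qquad 1+v_i>0,\qquad (1+z_i)(1+v_i)\ge\gamma,\qquad i=1,\dots,n.$$

The zero vector has gain 1. The next lemma shows what a larger gain is worth.

**Lemma 2.2** *Let $y$ have gain $\gamma>1$, and let $K=\{k: z_k\le0\}$. Then $y>0$, and*

$$\sum_{k\in K}x_k\le\frac n\gamma\quad\text{for all }x\in F. \tag{3}$$

*For each $k\in K$ the right-hand side of (2) is at most $(n-1)/(\gamma-1)$. In particular, if $\gamma\ge2n$ then case I or case III holds.*

**Proof:** The arithmetic-geometric mean inequality gives $2+y_i\ge2\sqrt\gamma$, so $y>0$. If $k\in K$, then $0<1+z_k\le1$, and therefore $1+v_k\ge\gamma$. Let $x\in F$. Since $v^Tx=0$ and $e+v>0$,

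$$\gamma\sum_{k\in K}x_k\le(e+v)^Tx=e^Tx\le n.$$

This is (3). In (2) the $k$-th term vanishes. Each other term is at most $1/(\gamma-1)$, because $-v_i<1$ and $v_k\ge\gamma-1$. If $\gamma\ge2n$, case III thus holds unless $K$ is empty, and an empty $K$ means $z>0$. $\square$

**Example 2.3** Let $A=[\,10\ \ 10\ \ {-1}\,]$ and $y=(5,7,19.5)^T$. Then $z=(0,2,20)^T$ and $v=(5,5,-0.5)^T$. The products in Definition 2.1 are $6$, $18$ and $10.5$, so $y$ has gain $6$. We have $K=\{1\}$, and (3) gives $x_1\le\frac12$.

## 3 More on stopping criteria

In [3, 10] the vector $y$ is normalized by $e^Ty=1$, and each iteration raises $1/\|z\|^2$ by at least 1. An iteration bound then follows from an upper bound on $1/\|z\|^2$. According to [10, Lemma 4.3],

$$\frac1{\|z\|^2}\le(n-1)(4n-3) \tag{4}$$

whenever $y\ge0$, $e^Ty=1$, $v\ne0$ and all bounds in (2) are at least $\frac12$. The following example shows that the left-hand side can be of order $n^3$.

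**Example 3.1** Let $n=2\nu$. Let $A$ consist of one row, with $\nu$ entries $1$ followed by $\nu$ entries $-1/\nu$. Let $y$ have $\nu$ entries $1/\nu$ followed by $\nu$ zeros. Then $v=A^T/(\nu+1/\nu)$, and each bound in (2) equals $1$ or $\nu^2$. However,

$$\|z\|^2=\|y\|^2-\|v\|^2=\frac1\nu-\frac{\nu}{\nu^2+1}=\frac1{\nu^3+\nu}.$$

For $n=32$ the two sides of (4) are $4112$ and $3875$.

The gain behaves better. Suppose that all products in Definition 2.1 equal $\gamma$, so that $(e+z,e+v)$ lies on a central path in the sense of interior-point methods. Summing the products and using $z^Tv=0$ gives

$$e^Ty=(\gamma-1)n.$$

So for constant $\gamma$ the entries of $y$ add up to $O(n)$, even though one entry may be of order $n$. This well-known kind of identity is also the starting point of [7]. It suggests that we can afford to update each entry with a frequency proportional to its size.

## 4 The Basic Procedure

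Fix $\tau\ge1$ and put

$$\ell=\lceil\log_2(4\tau n)\rceil,\qquad T=4\ell.$$

Let $\varphi$ be the piecewise linear function that agrees with $\sqrt\tau\,2^\xi$ at the integers:

$$\varphi(j+\theta)=\sqrt\tau\;2^j(1+\theta),\qquad j\in\mathbf Z,\quad 0\le\theta\le1.$$

The BP maintains a vector $u$, which determines

$$a_i=\varphi(u_i),\qquad b_i=\varphi(-u_i),\qquad y=a+b-e.$$

We regard $a-\frac12e$ and $b-\frac12e$ as guesses for the components of $y$. They add up to $y$, so their errors are opposite:

$$z=a-\tfrac12e+r,\qquad v=b-\tfrac12e-r. \tag{5}$$

This defines the *residual* $r$. We will see that $a_ib_i\ge\tau$. Hence $y$ has gain $\tau$ if $\|r\|_\infty\le\frac12$, and we achieve this for an average of the iterates.

A clock $t$ runs from $0$ to $T$. Each index $i$ accumulates its residual in a number $g_i$ and has a deadline $h_i$. When $|g_i|$ reaches 1 or the deadline arrives, $g_i$ is added to $u_i$.

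**Algorithm 1:** $\bar y=$ BASIC PROCEDURE$(P_A,\tau)$

```
 1: INITIALIZE: t = 0;  u = g = ȳ = 0;  a = b = √τ e;  y = a + b − e;
                z = P_A y;  h_i = 1/(2(a_i + b_i)) for all i
 2: while t < T do
 3:     r = z − a + e/2
 4:     δ = the largest number such that t + δ ≤ T and, for all i,
            t + δ ≤ h_i and |g_i + δ r_i| ≤ 1
 5:     t = t + δ;  g = g + δ r;  ȳ = ȳ + (δ/T) y
 6:     if t < T then
 7:         choose k such that h_k = t or |g_k| = 1
 8:         u_k = u_k + g_k;  g_k = 0
 9:         a_k = φ(u_k);  b_k = φ(−u_k);  h_k = t + 1/(2(a_k + b_k))
10:         z = z + (a_k + b_k − 1 − y_k) p^k;  y_k = a_k + b_k − 1
11: return ȳ
```

The relations $z=P_Ay$, $t\le h_i$ and $|g_i|\le1$ hold at the start of each iteration. So $\delta\ge0$, where ties may cause $\delta=0$. The index in line 7 exists because $\delta$ is maximal.

Line 8 changes $u_k$ by at most 1. If we store $\lfloor u_k\rfloor$ and $2^{\lfloor u_k\rfloor}$, line 9 therefore takes constant time. Line 4 is a ratio test. Thus an iteration takes $O(n)$ time and reads at most one column of $P_A$. If $\tau$ is a perfect square, all operations are rational.

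The analysis uses the potential function

$$V(\xi)=\int_0^\xi\big(\varphi(s)-\varphi(-s)\big)\,ds.$$

It is even, nonnegative and increasing on $[0,\infty)$, and $V(0)=0$.

**Lemma 4.1** *Let $\xi\in\mathbf R$, $\alpha=\varphi(\xi)$ and $\beta=\varphi(-\xi)$. Then*

*(i) $\tau\le\alpha\beta\le\frac98\tau$, and hence $\alpha+\beta\ge2$;*

*(ii) $V(\xi+\eta)-V(\xi)\le(\alpha-\beta)\eta+(\alpha+\beta)\eta^2$ if $|\eta|\le1$;*

*(iii) $V(\xi)\ge2^{\xi}-1-\xi$ if $\xi\ge0$.*

**Proof:** Write $\xi=j+\theta$ with $j=\lfloor\xi\rfloor$. Since $-\xi=(-j-1)+(1-\theta)$,

$$\alpha\beta=\tfrac12\tau(1+\theta)(2-\theta)=\tau\left(1+\tfrac12\theta(1-\theta)\right).$$

This gives (i).

On $(-\infty,j+2]$ the slopes of $\varphi$ are positive and at most $\sqrt\tau\,2^{j+1}\le2\alpha$. So $\varphi$ has Lipschitz constant $2\alpha$ on $[\xi-1,\xi+1]$. Applied to $-\xi$, the same argument gives the Lipschitz constant $2\beta$ on $[-\xi-1,-\xi+1]$. Hence $V'$ has Lipschitz constant $2(\alpha+\beta)$ on $[\xi-1,\xi+1]$. As $V'(\xi)=\alpha-\beta$, (ii) follows.

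For $s\ge0$ we have $\varphi(-s)\le\sqrt\tau$, and $\varphi(s)\ge\sqrt\tau\,2^s$ by convexity of $2^s$. Thus $V'(s)\ge2^s-1$. Integrating and using $\ln2<1$ gives (iii). $\square$

The next lemma is the only place where the analysis uses the orthogonality of $z$ and $v$.

**Lemma 4.2** *After line 3 of every iteration,*

$$\sum_{i=1}^n\Big((a_i-b_i)r_i+r_i^2+\tfrac12(a_i+b_i)\Big)\le\tfrac{11}8\,\tau n. \tag{6}$$

**Proof:** By (5),

$$z_iv_i=a_ib_i+\tfrac14-\tfrac12(a_i+b_i)-(a_i-b_i)r_i-r_i^2.$$

These numbers add up to zero. So the left-hand side of (6) equals $\sum_i(a_ib_i+\frac14)$. By Lemma 4.1(i) and $\tau\ge1$, this is at most $\frac{11}8\tau n$. $\square$

We now add these inequalities with the step lengths $\delta$ as weights. The terms $r_i^2$ will pay for the delay in updating $u_i$.

**Lemma 4.3** *At the end of any iteration, let $N$ be the number of times that line 8 has been executed. Then*

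$$\sum_{i=1}^nV(u_i+g_i)+\frac N4\le\tfrac{11}8\,\tau n\,t. \tag{7}$$

**Proof:** Fix an index $i$. Divide the iterations performed so far into consecutive *runs* of $i$, where a run ends with each iteration in which line 7 chooses $k=i$. Such a run is *complete*. The remaining iterations, if any, form one incomplete run. There are $N$ complete runs over all indices together.

Consider one run of $i$. Whenever line 3 is executed during the run, $u_i$, $a_i$ and $b_i$ have the same values, say $\xi$, $\alpha$ and $\beta$. Put $w=\alpha+\beta$. Let $\delta_j$ and $\rho_j$ be the values of $\delta$ and $r_i$ in the $j$-th iteration of the run, and define

$$\Delta=\sum_j\delta_j,\qquad \eta=\sum_j\delta_j\rho_j.$$

The run starts with $g_i=0$ and $h_i=t+1/(2w)$. Line 4 therefore ensures that $\Delta\le1/(2w)$ and $|\eta|\le1$. By the Cauchy–Schwarz inequality,

$$\eta^2\le\Delta\sum_j\delta_j\rho_j^2\le\frac1{2w}\sum_j\delta_j\rho_j^2.$$

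Together with Lemma 4.1(ii) this yields

$$\begin{aligned}\sum_j\delta_j\Big((\alpha-\beta)\rho_j+\rho_j^2+\tfrac12w\Big)&\ge(\alpha-\beta)\eta+2w\eta^2+\tfrac12w\Delta\\&\ge V(\xi+\eta)-V(\xi)+\Big(w\eta^2+\tfrac12w\Delta\Big).\end{aligned} \tag{8}$$

The last bracket is nonnegative. If the run is complete, then $\Delta=1/(2w)$ or $|\eta|=1$ by line 7. Since $w\ge2$, the bracket is then at least $\frac14$.

Sum (8) over all runs of all indices. The left-hand sides add up to the sum, over all iterations, of $\delta$ times the left-hand side of (6). This is at most $\frac{11}8\tau nt$.

On the right, the first run of $i$ starts at $\xi=0$, and each later run starts at the value $\xi+\eta$ of the preceding one. So the differences of $V$ telescope to the current value of $V(u_i+g_i)$. The brackets contribute at least $N/4$, and (7) follows. $\square$

**Theorem 4.4** *For every $A$ and every $\tau\ge1$, Algorithm 1 stops after at most*

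$$22\,\tau n\,\lceil\log_2(4\tau n)\rceil+1$$

*iterations, each taking $O(n)$ time. Its output $\bar y$ has gain $\tau$ for $A$.*

**Proof:** Since $t\le T=4\ell$, the right-hand side of (7) never exceeds $\frac{11}2\tau n\ell$. As $V\ge0$, we get $N\le22\tau n\ell$ at all times. Every iteration executes line 8 unless it is the last one. This proves termination and the iteration bound.

For a vector that varies during the algorithm, let a bar denote its average over the iterations, with weights $\delta/T$ and values taken after line 3. The weights add up to 1, and this notation agrees with the output $\bar y$. Line 5 adds $\delta r$ to $u+g$, and line 8 leaves $u+g$ unchanged. So at termination $u+g=T\bar r$.

We have $2^\ell\ge4\tau n$ and $2^\ell\ge2\ell$. Moreover $1+2\ell\le3\ell\le\frac32\tau n\ell$, because $n\ge2$. Lemma 4.1(iii) now gives

$$V(2\ell)\ge2^\ell2^\ell-1-2\ell\ge8\tau n\ell-\tfrac32\tau n\ell>\tfrac{11}2\tau n\ell.$$

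By (7), $V(u_i+g_i)<V(2\ell)$ for each $i$. Hence $|u_i+g_i|<2\ell=T/2$, which means $|\bar r_i|<\frac12$.

By linearity, $\bar z$ and $\bar v$ are the components of $\bar y$. Averaging (5) gives

$$1+\bar z_i=\bar a_i+\tfrac12+\bar r_i\ge\bar a_i>0,\qquad 1+\bar v_i=\bar b_i+\tfrac12-\bar r_i\ge\bar b_i>0.$$

By the Cauchy–Schwarz inequality, $\bar a_i\bar b_i$ is at least the square of the average of $\sqrt{a_ib_i}$. By Lemma 4.1(i) this square is at least $\tau$. So $\bar y$ has gain $\tau$. $\square$

The initialization takes $O(n^2)$ time. For constant $\tau$ a call thus takes $O(n^2\log n)$ time, with $O(n)$ storage besides $P_A$.

## 5 Exploiting the gain

The cost of a call grows about linearly with $\tau$. A large gain is obtained more cheaply from several calls, because rescaling makes their gains multiply.

**Lemma 5.1** *Let $y$ have gain $\gamma$ for $A$, with components $z$ and $v$. Put $d_i=1/(1+v_i)$ and $D=\operatorname{diag}(d)$. Let $y'$ have gain $\tau$ for $AD$, with components $z'\in\mathcal N_{AD}$ and $v'\in\mathcal R_{AD}$. Then*

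$$\tilde z=z+\gamma Dz',\qquad \tilde v=v+D^{-1}v'$$

*are the components of a vector with gain $\gamma\tau$ for $A$.*

**Proof:** Since $ADz'=0$, we have $\tilde z\in\mathcal N_A$. Since $v'=DA^T\lambda$ for some $\lambda$, we have $\tilde v\in\mathcal R_A$. So $\tilde z$ and $\tilde v$ are the components of their sum. The gain of $y$ gives $1+z_i\ge\gamma d_i$. Consequently,

$$1+\tilde z_i\ge\gamma d_i(1+z_i')>0,\qquad 1+\tilde v_i=\frac{1+v_i'}{d_i}>0.$$

Multiplying, we obtain $(1+\tilde z_i)(1+\tilde v_i)\ge\gamma(1+z_i')(1+v_i')\ge\gamma\tau$. $\square$

**Algorithm 2:** $[z,v]=$ MAIN ALGORITHM$(A,\tau,q)$

```
1: INITIALIZE: z = v = 0;  γ = 1
2: repeat q times
3:     D = diag(e + v)^(−1);  compute P_AD
4:     y' = BASIC PROCEDURE(P_AD, τ);  z' = P_AD y';  v' = y' − z'
5:     z = z + γ D z';  v = v + D^(−1) v';  γ = γτ
6:     if z > 0 then return            (z solves (1))
```

By Theorem 4.4 and Lemma 5.1, after $j$ calls the vector $z+v$ has gain $\tau^j$ for the original matrix $A$. The first call uses $P_A$ itself.

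We first apply this to the task set for the BP in [3, 10].

**Corollary 5.2** *Let $q\ge1$ be an integer. A vector $y>0$ in case I or case III can be found with $O(q\,n^{1+1/q}\log n)$ iterations of the BP, using at most $q-1$ projection matrices besides $P_A$.*

**Proof:** Let $\tau$ be the smallest perfect square with $\tau^q\ge2n$. Then $1<\tau\le4(2n)^{1/q}$. If Algorithm 2 returns in line 6, then $y=z+v$ is in case I. Otherwise $y$ has gain $2n$, and Lemma 2.2 gives case III. That lemma also gives $y>0$ in both situations. The iteration count follows from Theorem 4.4. $\square$

The matrix $P_{AD}=I-DA^T(AD^2A^T)^{-1}AD$ can be computed in $O(mn^2)$ time. With $q=2$ the total time in Corollary 5.2 is therefore $O(n^{5/2}\log n+mn^2)$. This is within the worst-case bound $O(n^3)$ aimed at in [10].

We now turn to solving (1). Define

$$\sigma=\min_k\ \max\{x_k:\ x\in F\}.$$

Then (1) is feasible if and only if $\sigma>0$.

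**Theorem 5.3** *Let $\tau=4$, so that each call of the BP takes $O(n\log n)$ iterations.*

*(i) If (1) is feasible and $q>\log_4(n/\sigma)$, then Algorithm 2 returns a solution.*

*(ii) If $A$ is integer, then $O(L)$ calls find a solution of (1) or establish that none exists. Together they take $O(nL\log n)$ iterations. The total time, including the projection matrices, is $O\big(n^2(m+\log n)L\big)$.*

**Proof:** Suppose that $q$ calls give no solution. Then $z+v$ has gain $4^q$, and $z_k\le0$ for some $k$. By (3), $x_k\le n/4^q$ on $F$. Hence $\sigma\le n/4^q$, which proves (i).

For (ii), let $\Lambda=\prod_i\sum_j|A_{ij}|$. By Hadamard's inequality, $\Lambda$ bounds the absolute value of every $m\times m$ minor of $A$. At a vertex of $F$, the variables outside some basis of $A$ are 0 or 1. By Cramer's rule, each nonzero entry of a vertex is thus at least $1/\Lambda$. So $\sigma=0$ or $\sigma\ge1/\Lambda$.

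Take the least $q$ with $4^q>n\Lambda$. Then $q=O(L)$, and by (i) a failure to find a solution proves infeasibility. Each call takes $O(n^2\log n+mn^2)$ time, including line 3. $\square$

**Remark 5.4** Let $\theta$ be any constant larger than the exponent of matrix multiplication, so that $\theta>2$. Since $AD^2A^T$ is positive definite, block inversion [12] gives $P_{AD}$ in $O(n^\theta)$ time. The time in Theorem 5.3(ii) then becomes $O(n^\theta L)$. Thus, for problem (1), the exponent of the randomized method in [7] is reached deterministically. The bound for the deterministic method in [1] has additional terms, including $n^{2+1/6}$.

## 6 Comparison of bounds

Table 1 concerns the task of reaching one of the cases I–III. To compare iterations of different cost we count *column steps*. A column step uses one column of a projection matrix and $O(n)$ time, so a full product with a dense projection matrix counts as $n$ steps.

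**Table 1:** Finding a solution or a cut.

| Method | Column steps | Projection matrices |
|---|---|---|
| Chubanov [3], Roos [11] | $O(n^3)$ | 1 |
| Peña and Soheili [9] | $O(n^{5/2})$ | 1 |
| Stated in [10] (see Section 3) | $O(n^2)$ | 1 |
| Corollary 5.2, $q=1$ | $O(n^2\log n)$ | 1 |
| Corollary 5.2, $q=2$ | $O(n^{3/2}\log n)$ | 2 |
| Corollary 5.2, $q=\lceil\log_4 2n\rceil$ | $O(n\log^2n)$ | $O(\log n)$ |

Table 2 concerns the complete solution of (1) for integer $A$, with ordinary matrix multiplication. The method of [4] has the smaller iteration bound when $m$ is very small relative to $n$.

**Table 2:** Solving (1) by rescaling methods.

| Method | Rescalings | Iterations of $O(n)$ time | Total time |
|---|---|---|---|
| Chubanov [3], Roos [11] | $O(nL)$ | $O(n^3L)$ | $O(n^4L)$ |
| Dadush, Végh and Zambelli [4] | $O(mL)$ | $O(m^3L)$ | $O((m^3n+mn^2)L)$ |
| Theorem 5.3 | $O(L)$ | $O(nL\log n)$ | $O(n^2(m+\log n)L)$ |

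For $\tau=4$, Theorem 4.4 is optimal up to the logarithmic factor among procedures of the following kind, which include Algorithm 1.

**Proposition 6.1** *Suppose that a procedure selects at most one index per iteration and returns a linear combination of $e$ and the unit vectors of the selected indices. For every even $n$ there is a matrix $A$ on which it needs at least $n/2$ iterations to reach gain 4.*

**Proof:** Let $A$ be block diagonal with $n/2$ blocks $[\,2\ \ {-1}\,]$. After fewer than $n/2$ iterations some block contains no selected index. On that block $y=(c,c)^T$ for some $c$, so $v=\frac c5(2,-1)^T$ and $z=\frac c5(3,6)^T$. The product for the second index of the block is

$$\left(1+\tfrac65c\right)\left(1-\tfrac15c\right)=1+c-\tfrac6{25}c^2\le\tfrac{49}{24}<4.\qquad\square$$

## 7 Concluding remarks

With a constant gain as its stopping criterion, a Basic Procedure can finish in time nearly linear in the number of entries of $P_A$. It remains open whether the logarithm in Theorem 4.4 can be removed.

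Our MA changes all entries of $D$ at once, so its projection matrices cannot be obtained by a rank-one update. The time bounds above include their full recomputation.

We have not analysed the bit size of the iterates or the effect of rounding errors, and we have made no numerical experiments. An implementation could maintain $P_A\bar y$ at a cost of $O(n)$ per iteration and stop as soon as the average over $[0,t]$ has the required gain. How much this saves in practice is a question for further study.
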